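# Universal spacings for the largest of $e^{o(n)}$ Hotelling's $T^2$-statistics with applications to global tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spacings between the largest of $m$ Hotelling's $T^2$-statistics of bounded dimension are shown to have universal limits when $m\to\infty$ and $\log m=o(n)$. The sample sizes are assumed comparable, and the only moment condition is uniform integrability of the squared standardized blocks. Suppose that the canonical correlations between blocks are bounded away from one, the dependence being otherwise arbitrary. Then, under the global null hypothesis, the top spacing corrected by sample correlations converges to $\chi^2(2)$. Under arbitrary alternatives, the same law holds on average for the true nulls among the $K=o(m)$ largest statistics. If, in addition, few pairs of blocks are appreciably correlated, the uncorrected spacings under the global null have the same joint limit as for independent chi-squared variables. These limits fail for normal data when $\log m\sim cn$. In contrast to the spacings, the maximum need not be tight under any deterministic centering once $\log m/n^{1/3}\to\infty$, even for uncorrelated blocks with bounded third moments. The first limit theorem yields a global test of asymptotically exact size and a procedure with strong asymptotic control of the familywise error rate.

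## 1. Introduction

Suppose that two independent samples of total size $n$ are used to test
$$H_{0i}:\ \mu_{1i}=\mu_{2i},\qquad 1\le i\le m,\tag{1.1}$$
where $\mu_{1i},\mu_{2i}$ are the means of the $i$th block of variables and the blocks have bounded dimension. A block may be a point on a brain surface or the group of methylation sites of a gene. The usual statistic for $H_{0i}$ is Hotelling's $T_i^2$, and $\max_iT_i^2$ is used against sparse departures from the global hypothesis $H_0=\bigcap_iH_{0i}$.

Liu and Shao (2013) proved that the chi-squared approximation to the tail of $T_i^2$ has vanishing relative error at levels $e^{-o(n^{1/3})}$ under $3+\delta$ moments. They deduced a Gumbel limit for $\max_iT_i^2$ when $\log m=o(n^{1/3})$ and the correlations are sparse. Their conjecture that three moments suffice for the tail approximation was settled by Jing, Liu, Wang and Zhou (2026) and by Liu, Shao, Shi and Xu (2026). For $t$-statistics, sparsity can be replaced by a bound on the pairwise correlations; see Wu, Guo and Zhou (2026), Su and Zhao (2026) and the references there.

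The exponent $1/3$ is a real limit of these approximations. With $q>2$ moments and correlations bounded away from one, Su and Zhao (2026) show that Gaussian approximation holds uniformly if and only if $\log m=o(n^{1-2/q}\wedge n^{1/3})$. The bootstrap reaches $\log m=o(n^{1/2})$ under stronger moment conditions [Fan, Hall and Yao (2007), Liu and Shao (2014)], and Edgeworth corrections for maxima are developed in arXiv:2612.50355. This leaves the following question:

> which features of the largest statistics remain free of the underlying distribution after Gaussian approximation has failed, and for how many tests?

We show that the spacings do, for all $\log m=o(n)$, provided that the sample sizes are comparable and the squared standardized blocks are uniformly integrable. Let $i^*$ index the largest statistic, and let $\hat\rho_{ij}$ be the sample correlation between the discriminant scores of blocks $i$ and $j$. If the canonical correlations between blocks are at most $r<1$, then under $H_0$
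$$\min_{j\ne i^*}\frac{T_{i^*}^2-T_j^2}{1-\hat\rho_{i^*j}}\ \xrightarrow{d}\ \chi^2(2).\tag{1.2}$$
No sparsity, mixing or factor structure is assumed. If appreciable correlations are also sparse, the ordered statistics $T^2_{(1)}\ge T^2_{(2)}\ge\cdots$ satisfy, for each fixed $K$ and $y\ge0$,
$$\mathsf P\big(T^2_{(1)}-T^2_{(K+1)}\le y\big)\to(1-e^{-y/2})^K .\tag{1.3}$$
Thus the extreme value limit extends from $\log m=o(n^{1/3})$ to $\log m=o(n)$ once a lower order statistic serves as the centering. A random centering cannot be avoided. Beyond $n^{1/3}$, the maximum over uncorrelated blocks can have unbounded fluctuations, and even the exact marginal distributions then fail to calibrate it (Proposition 2.1).

The form of (1.2) comes from Gaussian selective inference. It is a studentized, high-threshold version of the spacing and Kac–Rice tests of Lockhart et al. (2014) and Taylor, Loftus and Tibshirani (2016). See also Reid, Taylor and Tibshirani (2017) for the $K$ largest observations, and Weissman (1978) for top spacings of i.i.d. samples. The closest non-Gaussian result we know is that of Tian and Taylor (2017). They validate the spacing pivot for linear statistics with a bounded fixed design, known variance, third moments and a correlation gap, when roughly $\log m=o(n^{1/14})$. Hall and Wang (2010) allow $\log m=o(n)$, but they assume short-range dependence and compare $t$-statistics with independent copies having the same unknown marginal laws.

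Our proof does not approximate the distribution of the maximum. It puts weights proportional to $e^{\beta T_i^2}$ on the hypotheses and deletes one observation at a time. This gives identities of the type found by Ghirlanda and Guerra (1998) for spin glasses. Only two moments enter these identities, although higher moments affect the location of the maximum.

Section 2 states the limit theorems and the counterexamples. Section 3 gives the tests and their power. All proofs are in Section 4.

## 2. Limit theorems for the spacings of Hotelling's $T^2$-statistics

Let $(X_k^1,\dots,X_k^m)$, $1\le k\le n_1$, and $(Y_k^1,\dots,Y_k^m)$, $1\le k\le n_2$, be two independent samples of i.i.d. rows, and put $n=n_1+n_2$. The blocks $X^i_k,Y^i_k\in\mathbb R^{d_i}$ have means $\mu_{1i},\mu_{2i}$ and positive definite covariance matrices. All distributions may depend on $n$. Our results include the one-sample problem, in which the $Y$ terms are deleted, $\mu_{2i}=0$ and $n=n_1$.

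Put $D_i=\bar X^i-\bar Y^i$, $\Sigma_{ij}=\mathsf{Cov}(D_i,D_j)$ and
$$\hat\Sigma_{ij}=\frac1{n_1^2}\sum_{k=1}^{n_1}(X_k^i-\bar X^i)(X_k^j-\bar X^j)'+\frac1{n_2^2}\sum_{k=1}^{n_2}(Y_k^i-\bar Y^i)(Y_k^j-\bar Y^j)'.$$
Define $T_i\ge0$, $\hat\rho_{ij}\in[-1,1]$ and $\Gamma_{ij}$ by
$$T_i^2=D_i'\hat\Sigma_{ii}^{-1}D_i,\qquad \hat\rho_{ij}=\frac{D_i'\hat\Sigma_{ii}^{-1}\hat\Sigma_{ij}\hat\Sigma_{jj}^{-1}D_j}{T_iT_j},\qquad \Gamma_{ij}=\Sigma_{ii}^{-1/2}\Sigma_{ij}\Sigma_{jj}^{-1/2}.$$
By convention, $T_i=0$ if $\hat\Sigma_{ii}$ is singular, $\hat\rho_{ii}=1$, and $\hat\rho_{ij}=0$ if $i\neq j$ and $T_iT_j=0$. The spectral norm $\|\Gamma_{ij}\|$ is the largest canonical correlation between $D_i$ and $D_j$. We use two basic conditions.

**(C1)** $m\to\infty$, $\log m=o(n)$, $n_1\asymp n_2$, and $\max_id_i\le d$ for a fixed $d$. The variables $\|\mathsf{Cov}(X^i_1)^{-1/2}(X^i_1-\mu_{1i})\|^2$ and $\|\mathsf{Cov}(Y^i_1)^{-1/2}(Y^i_1-\mu_{2i})\|^2$ are uniformly integrable over $i$ and $n$.

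**(C2)** $\max_{i\ne j}\|\Gamma_{ij}\|\le r$ for a fixed $r<1$.

The integrability in (C1) holds if the standardized blocks have bounded $(2+\delta)$th moments. No moment of a maximum over blocks is involved.

Rank the indices by decreasing $T_i^2$, breaking ties by index. Let $\mathcal T_K$ consist of the first $K$ indices, and write $\mathcal T_1=\{i^*\}$. For $u\ge0$ set
$$N_i(u)=\operatorname{Card}\{j\ne i:\ T_i^2-T_j^2\le u(1-\hat\rho_{ij})\},\qquad G_{iK}=\inf\{u\ge0:\ N_i(u)\ge K\}.$$
Then $G_{iK}>u$ if and only if $N_i(u)<K$, and this implies $i\in\mathcal T_K$. If every $T_j^2$ is lowered by $u\hat\rho_{ij}$, then $G_{iK}$ is the value of $u$ at which block $i$ leaves the top $K$. The statistic in (1.2) is $G=G_{i^*1}$.

Let $\mathcal H_0=\{i:\mu_{1i}=\mu_{2i}\}$ and let $\mathcal H_1$ be its complement.

**Theorem 2.1.** *Assume (C1) and (C2), and let $1\le K=K_n=o(m)$. For arbitrary mean vectors,*
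$$\sup_{u\ge0}\frac1K\Big|\mathsf E\operatorname{Card}\{i\in\mathcal H_0:G_{iK}>u\}-e^{-u/2}\,\mathsf E\operatorname{Card}(\mathcal T_K\cap\mathcal H_0)\Big|\to0.\tag{2.1}$$
*In particular, $G\xrightarrow{d}\chi^2(2)$ under $H_0$.*

So the numbers $e^{-G_{iK}/2}$ act, on average over the selected true nulls, as uniform $p$-values. This holds for every $K=o(m)$ and for any number and size of signals. To obtain joint limits without estimating correlations, we add a sparsity condition.

**(C3)** There is $0\le\kappa<(1-r)/(1+r)$ such that, for each $\eta>0$ and all large $n$, at most $m^{1+\kappa}$ pairs $i\ne j$ satisfy $\|\Gamma_{ij}\|>\eta$.

**Theorem 2.2.** *Assume $H_0$ and (C1)–(C3).*

*(i) For each fixed $K$, the variables $l\,(T^2_{(l)}-T^2_{(l+1)})$, $1\le l\le K$, converge jointly in distribution to independent $\chi^2(2)$ variables.*

*(ii) If $K\to\infty$ and $K=o(m)$, then $T^2_{(K)}-T^2_{(\lceil aK\rceil)}\to2\log a$ in probability for each $a>1$.*

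By Rényi's representation of exponential order statistics, (i) gives (1.3). Hence, if $K\to\infty$ slowly enough,
$$\mathsf P\big(T^2_{(1)}-T^2_{(K+1)}-2\log K\le y\big)\to\exp(-e^{-y/2}).$$

**Remark 2.1.** The limits do not involve the $d_i$, which may differ between blocks. Condition (C3) imposes no rate on the small correlations, whereas Theorem 3.1 of Liu and Shao (2013) uses the rate $(\log m)^{-1-\gamma}$. Their theorem allows $o(m)$ blocks to violate (C2), and ours does not.

The next result shows that neither the random centering nor the condition $\log m=o(n)$ can be dropped.

**Proposition 2.1.** *Consider the one-sample problem with $d=1$ under $H_0$.*

*(i) Suppose that $\log m/n^{1/3}\to\infty$ and $\log m=o(n)$. There are symmetric, uncorrelated, identically distributed blocks with bounded standardized third moments such that*
$$\sup_{b\in\mathbb R}\mathsf P\big(|T^2_{(1)}-b|\le y\big)\to0\quad\text{for every }y>0.$$
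*For these blocks, $\mathsf P(T_{(1)}^2>y_n)\to0$ whenever $m\,\mathsf P(T_1^2>y_n)\le1$.*

*(ii) If all entries are i.i.d. $N(0,1)$ and $\log m/n\to c\in(0,\infty)$, then both $T^2_{(1)}-T^2_{(2)}$ and $G$ converge in distribution to $e^{2c}\chi^2(2)$.*

The example in (i) satisfies (C1)–(C3). Its spacings are therefore universal, while the Bonferroni test based on exact $p$-values has size tending to zero.

## 3. Global testing

Fix $0<\alpha<1$, $\epsilon>0$ and an integer $K\ge1$. We reject $H_{0i}$ for $i$ in
$$\mathcal R_K=\big\{i:\ G_{iK}>2\log(K/\alpha)\ \text{ or }\ T_i^2>(2+\epsilon)\log m\big\}.$$
The global test is $\Psi_\alpha=I\{\mathcal R_1\ne\varnothing\}$. It needs only the $m$ statistics and the $m-1$ correlations $\hat\rho_{i^*j}$. The second clause is asymptotically inactive on true nulls and serves to catch strong signals.

### 3.1. Size and familywise error rate

**Theorem 3.1.** *Assume (C1) and (C2). Under $H_0$, $\mathsf P(\Psi_\alpha=1)\to\alpha$. For arbitrary mean vectors and fixed $K$,*
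$$\limsup_{n\to\infty}\mathsf E\operatorname{Card}(\mathcal R_K\cap\mathcal H_0)\le\alpha.$$

In particular, the familywise error rate is asymptotically at most $\alpha$ under every configuration of means. If (C3) also holds, (1.3) gives a simpler test of asymptotic size $\alpha$. It rejects $H_0$ when
$$T_{(1)}^2-T^2_{(K+1)}>-2\log\{1-(1-\alpha)^{1/K}\}.$$

### 3.2. Power results

**Theorem 3.2.** *Assume (C1) and (C2).*

*(i) If $\max_i\|\Sigma_{ii}^{-1/2}(\mu_{1i}-\mu_{2i})\|^2\ge(2+\epsilon')\log m$ for a fixed $\epsilon'>\epsilon$, then $\mathsf P(\Psi_\alpha=1)\to1$.*

*(ii) If $\operatorname{Card}(\mathcal H_1)\le m^{o(1)}$, then $\mathsf P(\mathcal T_K\cap\mathcal H_1\subset\mathcal R_K)\to1$ for each fixed $K$, and*
$$\mathsf P(\Psi_\alpha=1)=\alpha+(1-\alpha)\,\mathsf P(i^*\in\mathcal H_1)+o(1).\tag{3.1}$$

**Remark 3.1.** Part (ii) is an oracle property. A common threshold that makes no false rejection can reject only signals lying above every null statistic, even if the threshold is chosen with knowledge of $\mathcal H_0$. When $\operatorname{Card}(\mathcal H_1)\le K$, the set $\mathcal R_K$ contains all such signals with probability tending to one. The procedure thus adapts to strong dependence, under which the largest null statistic can be far below $2\log m$. All these results are asymptotic, and we claim no rate of convergence.

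## 4. Proof of main results

Write $W_i=T_i^2$ and $\ell=\log m$. The letters $C,c$ denote positive constants that do not depend on $n$ or on the block and row indices, and $n$ is always taken large. The standard concentration inequalities and Sudakov's minoration used below are in Boucheron, Lugosi and Massart (2013).

### 4.1. Proof of Theorem 2.1

We deduce the theorem by random thinning from the following result on the largest statistic, which is proved in Section 4.2.

**Proposition 4.1.** *Assume (C1) and (C2), and fix $u\ge0$. For arbitrary means,*
$$\mathsf P\big(i^*\in\mathcal H_0,\ N_{i^*}(u)=0\big)-e^{-u/2}\,\mathsf P(i^*\in\mathcal H_0)\to0.\tag{4.1}$$
*If $\operatorname{Card}(\mathcal H_1)\le m^{o(1)}$, then for every fixed $A$,*
$$\mathsf P\big(i^*\in\mathcal H_1,\ N_{i^*}(u)\ge1,\ W_{i^*}\le A\ell\big)\to0.\tag{4.2}$$

Fix $t>0$ and put $q=1-e^{-t/K}$, so that $qK\asymp1$ and $qm\to\infty$. Retain each index with probability $q$, independently of the other indices and of the data.

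Conditions (C1) and (C2) pass to subfamilies whose size tends to infinity, and $T_i^2$ and $\hat\rho_{ij}$ are unchanged. Applying (4.1) to the worst subfamily for each $n$ shows that it holds uniformly over subfamilies of size at least $qm/2$. It therefore holds for the retained subfamily.

Let $\varrho_i$ be the number of indices ranked ahead of $i$. All of them are counted by $N_i(u)$. Averaging over the thinning first, we obtain
$$\sum_{i\in\mathcal H_0}q\,\mathsf E\big[(1-q)^{N_i(u)}-e^{-u/2}(1-q)^{\varrho_i}\big]\to0.\tag{4.3}$$
Define measures on $[0,\infty)$ by
$$\nu_n=\frac1K\sum_{i\in\mathcal H_0}\mathsf P(\varrho_i/K\in\cdot),\qquad \nu_{n,u}=\frac1K\sum_{i\in\mathcal H_0}\mathsf P(N_i(u)/K\in\cdot).$$
The $\varrho_i$ are distinct integers, so $\nu_n$ gives mass at most $x+1/K$ to an interval of length $x$. Also $\nu_{n,u}[0,x]\le\nu_n[0,x]$. Along a subsequence both measures converge vaguely, say to $\nu$ and $\nu_u$, and these bounds make their Laplace transforms converge.

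By (4.3), $\int e^{-tx}\,d\nu_u=e^{-u/2}\int e^{-tx}\,d\nu$ for all $t>0$. Hence $\nu_u=e^{-u/2}\nu$.

Passing to a further subsequence, either $K$ is constant or $K\to\infty$. In the first case all the measures live on one lattice. In the second case the limits have no atoms. In both cases
$$\nu_{n,u}[0,1)-e^{-u/2}\nu_n[0,1)\to0,$$
which is (2.1) for fixed $u$. Uniformity follows from monotonicity in $u$, continuity of $e^{-u/2}$ and its decay at infinity. $\square$

### 4.2. Proof of Proposition 4.1

We first write $W_i$ as the maximum of a function that is additive in the rows. Let $J_1=\{1,\dots,n_1\}$, $J_2=\{n_1+1,\dots,n\}$ and $[n]=J_1\cup J_2$. Put
$$Z_k^i=\begin{cases}n_1^{-1}\Sigma_{ii}^{-1/2}(X_k^i-\mu_{1i}),&k\in J_1,\\ -n_2^{-1}\Sigma_{ii}^{-1/2}(Y^i_{k-n_1}-\mu_{2i}),&k\in J_2.\end{cases}$$
With $e_1,e_2$ the standard basis of $\mathbb R^2$, define vectors in $\mathbb R^{d_i+2}$ by
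$$A_k^i=(Z_k^i,0),\qquad B_k^i=(Z_k^i,n_g^{-1/2}e_g)\ \ (k\in J_g),\qquad \delta_i=\big(\Sigma_{ii}^{-1/2}(\mu_{1i}-\mu_{2i}),0\big).$$
In the one-sample problem only one coordinate is added. Set
$$U_i=\delta_i+\sum_kA_k^i,\qquad V_{ij}=\sum_kB_k^i(B_k^j)'.$$
Then $\mathsf EA_k^i=0$, $\|A^i_k\|\le\|B^i_k\|$, $\|A_k^i-B_k^i\|\le Cn^{-1/2}$ and $\mathsf EV_{ij}=\operatorname{diag}(\Gamma_{ij},\mathbf I)$. Since $\Sigma_{ii}\ge\mathsf{Cov}(X_1^i)/n_1$, and likewise for $Y$, condition (C1) gives
$$\omega(x):=\sup_{n,i,k}\mathsf E\big[n\|B_k^i\|^2I\{\sqrt n\|B_k^i\|>x\}\big]\to0\quad\text{as }x\to\infty.$$

When $V_{ii}$ is invertible, write $\Lambda_i=V_{ii}^{-1}U_i=(\lambda_i,c_i)$ with $\lambda_i\in\mathbb R^{d_i}$. Solving the linear system gives
$$\lambda_i=\Sigma_{ii}^{1/2}\hat\Sigma_{ii}^{-1}D_i,\qquad c_{ig}=-n_g^{-1/2}\Lambda_i'\sum_{k\in J_g}A_k^i.$$
Thus $\Lambda_i'B_k^i$ is $\lambda_i'Z_k^i$ centered at its group mean, and
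$$W_i=\max_\Lambda\{2\Lambda'U_i-\Lambda'V_{ii}\Lambda\},\qquad R_{ij}:=\Lambda_i'V_{ij}\Lambda_j=T_iT_j\hat\rho_{ij}.\tag{4.4}$$
The population counterpart of $R_{ij}$ is $Q_{ij}=\lambda_i'\Gamma_{ij}\lambda_j$.

For $F\subset J\subset[n]$ let
$$\widetilde W_i(F,J)=\sup_\Lambda\Big\{2\sum_{k\in F}\Lambda'A_k^i-\sum_{k\in J}(\Lambda'B_k^i)^2\Big\},\qquad\widetilde W_i=\widetilde W_i([n],[n]).$$
Note that $W_i\le\widetilde W_i$ for $i\in\mathcal H_0$. Put $L=\sqrt{n\ell}$, so that $\log(mn)=o(L)$ and $L=o(n)$. The three lemmas of this subsection are proved in Section 4.3.

**Lemma 4.1.** *Assume (C1) and (C2), and fix $0<\varepsilon<1$. Uniformly over $i\ne j$, $0\le t\le L$ and $F\subset J$ with $\operatorname{Card}(J)\ge n-1$,*
$$\mathsf P\Big(\sum_{k\in J}B_k^i(B_k^i)'\not\ge\mathbf I/2\Big)\le Ce^{-cn},\tag{4.5}$$
$$\mathsf P\big(\widetilde W_i(F,J)>t\big)\le C_\varepsilon e^{-(1-\varepsilon)t/2},\tag{4.6}$$
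$$\mathsf P\big(\widetilde W_i>t,\ \widetilde W_j>t\big)\le C_\varepsilon e^{-(1-\varepsilon)t/(1+r)}.\tag{4.7}$$

**Lemma 4.2.** *Under (C1) and (C2) there is $c_0=c_0(r)>0$ such that $\mathsf P(\max_iW_i\ge2c_0\ell)\to1$ for arbitrary means. If (C3) also holds, any $c_0<1$ may be used.*

For any deterministic sequence of blocks, $V_{ii}\to\mathbf I$ in probability by the weak law of large numbers, and $\sum_kA_k^i=O_{\mathsf P}(1)$. Hence
$$T_i=(1+o_{\mathsf P}(1))\big(\|\delta_i\|+O_{\mathsf P}(1)\big).\tag{4.8}$$
Suppose that $\max_i\|\delta_i\|^2/\ell\to\infty$. Then $W_{i^*}/\ell\to\infty$ in probability, while $\max_{i\in\mathcal H_0}W_i=O_{\mathsf P}(\ell)$ by (4.6). Both (4.1) and (4.2) are then trivial. By passing to subsequences we may therefore assume
$$\max_i\|\delta_i\|^2\le C\ell.\tag{4.9}$$

For $1\le k\le n$, a superscript $(k)$ means that the $k$th summand is deleted from $U_i$ and $V_{ij}$. For $k=0$ nothing is deleted. Define
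$$\mathcal E_k=\{V_{ii}^{(k)}\ge\mathbf I/2\text{ and }W_i^{(k)}\le L\text{ for all }i\},\qquad M_k=\ell+\max_iW_i^{(k)},$$
$$\mathcal G=\bigcap_{k=0}^n\mathcal E_k\cap\{\widetilde W_i(J_g,[n])\le L\text{ for all }i,g\}.$$
If $V_{ii}\ge\mathbf I/2$, then $W_i\le2\widetilde W_i+4\|\delta_i\|^2$, and the same holds with a row deleted. A union bound and integration of (4.6) therefore give
$$\mathsf P(\mathcal G^c)\le e^{-cL},\qquad\max_k\mathsf E[M_k^2I(\mathcal E_k)]\le C\ell^2.\tag{4.10}$$
On $\mathcal G$, the formula for $c_{ig}$ and the Cauchy–Schwarz inequality give
$$\|\Lambda_i\|^2\le2M_0,\qquad\|c_i\|^2\le CM_0L/n.\tag{4.11}$$
We write $\mathsf E_{\mathcal G}f=\mathsf E[fI(\mathcal G)]$.

For $\beta>0$ let
$$\pi_i=\pi_i(\beta)=e^{\beta W_i}\Big/\sum_je^{\beta W_j}.$$
Given the data, draw indices $\sigma_1,\sigma_2,\dots$ independently from $\pi$, and let $\langle\cdot\rangle$ denote the average over them. Square brackets in a subscript refer to these indices, as in $W_{[1]}=W_{\sigma_1}$ and $R_{[12]}=R_{\sigma_1\sigma_2}$.

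Fix $p\ge1$. Call $\Phi$ *admissible* if it is a function of $\sigma_1,\dots,\sigma_p$ and of the matrices $(R_{[ab]}/\ell)_{a,b\le p}$ and $(Q_{[ab]}/\ell)_{a,b\le p}$ which is bounded and Lipschitz on pairs of nonnegative definite matrices, uniformly in $n$ and in the indices. The main estimate is the following.

**Lemma 4.3.** *Assume (C1), (C2) and (4.9), and let $\beta=\beta_n$ stay in a compact subset of $(0,\infty)$. For admissible $\Phi$,*
$$\mathsf E_{\mathcal G}\big\langle\Phi\,(W_{[1]}-\Lambda_{[1]}'\delta_{[1]})\big\rangle=2\beta\,\mathsf E_{\mathcal G}\Big\langle\Phi\Big(\sum_{a=1}^pQ_{[1a]}-pQ_{[1,p+1]}\Big)\Big\rangle+o(\ell).\tag{4.12}$$
*Moreover,*
$$\mathsf E_{\mathcal G}\big\langle|R_{[11]}-Q_{[11]}|+|R_{[12]}-Q_{[12]}|\big\rangle=o(\ell).\tag{4.13}$$

We complete the proof in four steps.

*Step 1: the weights concentrate on the largest statistic.* Take $p=1$ and $\Phi=1$ in (4.12). By (4.9)–(4.11), the left side is at most $C\ell$, with $C$ independent of $\beta$. For $i\ne j$, (C2) gives $Q_{ij}\le r(Q_{ii}+Q_{jj})/2$. Hence
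$$\langle Q_{[11]}-Q_{[12]}\rangle\ge(1-r)\langle Q_{[11]}I\{\sigma_1\ne\sigma_2\}\rangle.$$
By (4.13) we may replace $Q_{[11]}$ by $R_{[11]}=W_{[1]}$. Directly from the definition of $\pi$,
$$\big\langle I\{W_{[1]}<W_{i^*}-2\ell/\beta\}\big\rangle\le1/m.\tag{4.14}$$
So, by Lemma 4.2, $W_{[1]}\ge c_0\ell$ with probability tending to one when $\beta\ge2/c_0$. Finally, $\langle I\{\sigma_1\ne\sigma_2\}\rangle=1-\sum_i\pi_i^2\ge1-\pi_{i^*}$. Therefore
$$\limsup_n\mathsf E[1-\pi_{i^*}(\beta)]\le C_0/\beta,\tag{4.15}$$
where $C_0$ does not depend on $\beta$. After enlarging $C_0$, this holds for all $\beta>0$. Note also that $\pi_{i^*}(\beta)$ is nondecreasing in $\beta$.

*Step 2: identities for the sample correlations.* Fix $b\ge2/c_0$. The derivative of $\langle W_{[1]}\rangle$ in $\beta$ is $\frac12\langle(W_{[1]}-W_{[2]})^2\rangle$, so
$$\int_b^{2b}\mathsf E_{\mathcal G}\langle(W_{[1]}-W_{[2]})^2\rangle\,d\beta\le C\ell.$$
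Choose a deterministic $\beta=\beta_n\in[b,2b]$ at which the integrand is $O(\ell)$. Under the joint law of the data and the sampled indices, Step 1 and (4.13) then give, in probability,
$$W_{[2]}/W_{[1]}\to1,\qquad Q_{[1a]}/W_{[1]}-\hat\rho_{[1a]}\to0\quad(a\ge1).\tag{4.16}$$

Let $\Xi$ be a function of $\sigma_1,\dots,\sigma_p$ and $(\hat\rho_{[aa']})_{a,a'\le p}$, uniformly bounded and Lipschitz in the correlations. Form $\Phi$ by substituting
$$\frac{R_{[aa']}}{\sqrt{(R_{[aa]}\vee c_0\ell)(R_{[a'a']}\vee c_0\ell)}}$$
for $\hat\rho_{[aa']}$ and multiplying the result by $\ell/(R_{[11]}\vee c_0\ell)$. This $\Phi$ is admissible, and the truncations are inactive with probability tending to one.

After division by $\ell$, the integrands in (4.12) are bounded by $CM_0/\ell$. They are uniformly integrable by (4.10). Using (4.16), we obtain
$$\gamma\,\mathsf E\langle\Xi\rangle=2\beta\,\mathsf E\Big\langle\Xi\Big(\sum_{a=1}^p\hat\rho_{[1a]}-p\hat\rho_{[1,p+1]}\Big)\Big\rangle+o(1),\tag{4.17}$$
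provided that $\Xi$ vanishes unless $\sigma_1\in\mathcal H$, in each of the following cases.

- $\mathcal H=\mathcal H_0$ and $\gamma=1$. Here $\delta_{[1]}=0$.
- $\mathcal H=\mathcal H_1$, $\operatorname{Card}(\mathcal H_1)\le m^{o(1)}$ and $\gamma=0$. Here $|W_i-\Lambda_i'\delta_i|=|\Lambda_i'\sum_kA_k^i|\le(W_i\widetilde W_i)^{1/2}$, and $\max_{i\in\mathcal H_1}\widetilde W_i=o_{\mathsf P}(\ell)$ by (4.6).

*Step 3: a differential equation.* Put
$$S_i=S_i(u)=\sum_j\pi_je^{\beta u(1-\hat\rho_{ij})},\qquad S_i^*=\sum_j\pi_j\hat\rho_{ij}e^{\beta u(1-\hat\rho_{ij})},\qquad\bar\rho_i=\sum_j\pi_j\hat\rho_{ij}.$$
Use (4.17) with $\Xi=I\{\sigma_1\in\mathcal H\}\prod_{a=2}^pe^{\beta u(1-\hat\rho_{[1a]})}$. For $P(s)=s^{p-1}$ it reads
$$\gamma\,\mathsf E\sum_{i\in\mathcal H}\pi_iP(S_i)=2\beta\,\mathsf E\sum_{i\in\mathcal H}\pi_i\Big[P(S_i)+P'(S_i)S_i^*-\{P(S_i)+S_iP'(S_i)\}\bar\rho_i\Big]+o(1).$$
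By linearity this holds for every fixed polynomial $P$. We have $|S_i^*|\le S_i$ and $1\le S_i\le e^{4bu}$, so polynomial approximation in $C^1$ extends it to $P(s)=1/s$. For this choice the coefficient of $\bar\rho_i$ vanishes.

Define
$$f_i(u)=\frac{\pi_i}{S_i(u)}=\Big(1+\sum_{j\ne i}e^{-\beta[W_i-W_j-u(1-\hat\rho_{ij})]}\Big)^{-1},\qquad h_n(u)=\mathsf E\sum_{i\in\mathcal H}f_i(u).$$
Since $dS_i/du=\beta(S_i-S_i^*)$, the identity becomes $\gamma h_n(u)=-2h_n'(u)+o(1)$ for each $u\geq0$. The functions $h_n$ and $h_n'$ are uniformly bounded on compact intervals. Dominated convergence gives
$$h_n(u)=e^{-\gamma u/2}h_n(0)+o(1).\tag{4.18}$$

*Step 4: removing the smoothing.* Fix $0<\eta<1$ and put $\tau=1-\pi_{i^*}(\eta\beta)$.

If $N_{i^*}(u)=0$, then for all $j\ne i^*$,
$$W_{i^*}-W_j-(1-\eta)u(1-\hat\rho_{i^*j})\ge\eta(W_{i^*}-W_j).$$
Hence $f_{i^*}((1-\eta)u)\ge1-\tau$.

If $N_{i^*}(u)\ge1$, then for some $j\ne i^*$,
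$$W_{i^*}-W_j-(1+\eta)u(1-\hat\rho_{i^*j})\le-\eta(W_{i^*}-W_j)\le-\eta(W_{(1)}-W_{(2)}).$$
Hence $f_{i^*}((1+\eta)u)\le(1+e^{\eta\beta(W_{(1)}-W_{(2)})})^{-1}\le\tau$.

In every case $\sum_{i\ne i^*}f_i\le\sum_{i\ne i^*}\pi_i\le\tau$. It follows that $|h_n(0)-\mathsf P(i^*\in\mathcal H)|\le\mathsf E\tau$ and
$$h_n((1+\eta)u)-2\mathsf E\tau\le\mathsf P\big(i^*\in\mathcal H,\ N_{i^*}(u)=0\big)\le h_n((1-\eta)u)+\mathsf E\tau.$$
By (4.15), $\limsup_n\mathsf E\tau\le C_0/(\eta b)$. Apply (4.18) and let $n\to\infty$, $b\to\infty$ and $\eta\to0$ in this order. We get
$$\mathsf P\big(i^*\in\mathcal H,\ N_{i^*}(u)=0\big)-e^{-\gamma u/2}\,\mathsf P(i^*\in\mathcal H)\to0.$$
The case $\gamma=1$ is (4.1), and the case $\gamma=0$ implies (4.2). $\square$

### 4.3. Proofs of Lemmas 4.1–4.3

Put $\psi(x)=x^2\min(x,1)$ for $x\ge0$. The convex function equal to $t^{3/2}$ on $[0,1]$ and to $(3t-1)/2$ on $[1,\infty)$ lies between $\psi(\sqrt t)$ and $\frac32\psi(\sqrt t)$. By Jensen's inequality, any probability average and any $\xi\geq0$ satisfy
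$$\psi(\langle\xi^2\rangle^{1/2})\le\tfrac32\langle\psi(\xi)\rangle.\tag{4.19}$$
For each $\eta>0$ we have $\mathsf E\psi(\sqrt M\|B_k^i\|)\le\{C\eta+\omega(\eta\sqrt{n/M})\}M/n$. Hence, uniformly in $i$, $k$ and $1\le M\le2L$,
$$\mathsf E\psi(\sqrt M\|B_k^i\|)=o(M/n).\tag{4.20}$$

We repeatedly use the inequality $2v-v^2\le1$, which limits the gain from a single observation. This property of self-normalized sums is also central in Jing, Shao and Wang (2003) and Liu and Shao (2013).

**Proof of Lemma 4.1.** Fix a small $\eta>0$ and choose $x_0$ with $\omega(x_0)\le\eta/2$. Hoeffding's inequality, applied to each matrix entry, shows that outside an event of probability $Ce^{-cn}$,
$$\sum_{k\in J}B_k^i(B_k^i)'I\{\sqrt n\|B_k^i\|\le x_0\}\ge(1-\eta)\mathbf I.\tag{4.21}$$
This proves (4.5).

Let $1\le t\le L$, the case $t<1$ being trivial. Call row $k$ *large* if $\|B_k^i\|>\eta/\sqrt t$. The rows contributing to (4.21) are not large. With $\omega_n=\omega(\eta\sqrt{n/L})\to0$, the number $N$ of large rows has mean at most $\omega_nt/\eta^2$. By Chernoff's bound,
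$$\mathsf P(N\ge\eta t)\le(e\omega_n/\eta^3)^{\eta t}\le e^{-t}.$$

Each row satisfies $2\Lambda'A^i_k-(\Lambda'B^i_k)^2\le1+C\|\Lambda\|/\sqrt n$. If $N<\eta t$, the large rows therefore contribute at most $2\eta t+\eta\|\Lambda\|^2$ to the function defining $\widetilde W_i(F,J)$. Let $\hat S$ be the sum of $A_k^i$ over the other rows in $F$. When (4.21) also holds,
$$\widetilde W_i(F,J)\le2\eta t+\|\hat S\|^2/(1-2\eta).$$
Further, $\|\mathsf E\hat S\|\le\omega_n\sqrt t/\eta\le\eta\sqrt t$. Outside the exceptional events, $\widetilde W_i(F,J)>t$ thus implies
$$\theta'(\hat S-\mathsf E\hat S)\ge(1-4\eta)\sqrt t$$
for some $\theta$ in a fixed $\eta$-net of the unit sphere.

The left side has variance at most one, and its independent summands are bounded by $2\eta/\sqrt t$. Bernstein's inequality bounds the probability by $\exp\{-(1-4\eta)^2t/(2+2\eta)\}$. Taking $\eta$ small gives (4.6).

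For (4.7), add the two inequalities obtained for blocks $i$ and $j$. The sum has variance at most $(\sqrt{2+2r}+2\sqrt{\omega_n})^2$, its summands are bounded by $4\eta/\sqrt t$, and it must be at least $2(1-4\eta)\sqrt t$. Bernstein's inequality and a union bound over the two nets finish the proof. $\square$

**Proof of Lemma 4.2.** Choose unit vectors $\theta_i\in\mathbb R^{d_i}$ with $(\theta_i,0)'\delta_i\ge0$, and put $z_k^i=\theta_i'Z_k^i$. Let $(\zeta_k^i)_i$, $k\le n$, be independent centered Gaussian rows with the same covariances as $(z_k^i)_i$. The sums $\zeta^i=\sum_k\zeta_k^i$ are standard normal, with correlations at most $\|\Gamma_{ij}\|$. By Sudakov's minoration there is $a=a(r)>0$ such that
$$\mathsf E\max_i\zeta^i\ge(a-o(1))\sqrt\ell.$$

Under (C3) we may take $a=\sqrt2$. Indeed, let $N$ count the $i$ with $\zeta^i>\sqrt{2\ell}$. Then $\mathsf EN\asymp\ell^{-1/2}$. Two standard normal variables with correlation at most $\rho\geq0$ both exceed $\sqrt{2\ell}$ with probability at most $m^{-2/(1+\rho)}$. For each $\eta>0$ this gives
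$$\mathsf EN^2\le1+Cm^{1+\kappa-2/(1+r)}+m^{2-2/(1+\eta)}\le Cm^{2\eta}.$$
Hence $\mathsf P(N\ge1)\ge m^{-3\eta}$, and Gaussian concentration forces $\mathsf E\max_i\zeta^i\ge\sqrt{2\ell}-\sqrt{6\eta\ell}$.

Put $s=a\sqrt\ell$ and $w_i(z)=\sum_k\{2sz_k^i-(sz_k^i)^2\}$. Taking $\Lambda=(s\theta_i,0)$ in (4.4) gives $W_i\ge w_i(z)$ for all $i$, with probability tending to one. For the Gaussian rows, Bernstein's inequality and $\ell=o(n)$ give $\max_i|\sum_k(\zeta_k^i)^2-1|\to0$ in probability. Together with Gaussian concentration, this yields
$$\max_iw_i(\zeta)\ge(a^2-o_{\mathsf P}(1))\ell.$$

We transfer this first-order bound by Lindeberg's method with a smooth maximum, as in Chatterjee (2005). Fix $\beta>0$ and let $F=\beta^{-1}\log\sum_ie^{\beta w_i}$. Condition on all rows but one, and let $\langle\cdot\rangle$ be the average with weights proportional to $e^{\beta w_i}$, computed from those rows. Inserting a row with $v_i=sz_k^i$ or $v_i=s\zeta_k^i$ changes $F$ by
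$$\Delta=\beta^{-1}\log\langle e^{\beta(2v-v^2)}\rangle.$$
For every real $v$,
$$e^{\beta(2v-v^2)}=1+2\beta v+(2\beta^2-\beta)v^2+O(\psi(|v|)).$$
Put $x=\langle v^2\rangle^{1/2}$. If $x$ is below a small constant, expand the logarithm. Otherwise use $\langle2v-v^2\rangle\le\Delta\le1$, which gives $|\Delta|\le Cx^2$. In both cases (4.19) yields
$$\Delta=2\langle v\rangle+(2\beta-1)\langle v^2\rangle-2\beta\langle v\rangle^2+O(\langle\psi(|v|)\rangle).$$
By (4.20), the conditional means of $\Delta$ for the two rows differ by $o(\ell/n)$. Also $|\Delta|\le C(x+x^2)$, so $\min(\Delta^2/\ell,|\Delta|)\le C(x^2/\ell+\psi(x))$ has conditional mean $o(\ell/n)$.

Let $\varphi$ have two bounded derivatives. Each replacement of a row then changes $\mathsf E\varphi(F/\ell)$ by $o(1/n)$, and the total change is $o(1)$. Finally, $\max_iw_i\le F\le\max_iw_i+\ell/\beta$. Taking $\varphi$ to be a smooth step and $\beta$ large shows that $\max_iw_i(z)\ge(a^2-\varepsilon)\ell$ with probability tending to one, for every $\varepsilon>0$. $\square$

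**Proof of Lemma 4.3.** Fix $k\ge1$, condition on the other rows, and suppose that $\mathcal E_k$ holds. Write $\mathsf E_k$ for expectation over row $k$, put $M=M_k\le2L$, and mark quantities computed without row $k$ by $\circ$. Set
$$\xi_i=\sqrt M\|B_k^i\|,\qquad s_i=\Lambda_i'A_k^i,\qquad t_i=\Lambda_i'B_k^i,\qquad \Delta_i=W_i-W_i^\circ.$$
Define $s_i^\circ$ and $t_i^\circ$ by using $\Lambda_i^\circ$ in place of $\Lambda_i$. Since $\|\Lambda_i^\circ\|^2\le2M$, both are $O(\xi_i)$.

*Step 1: the effect of a row on one block.* Let $h(\Lambda)=2\Lambda'A_k^i-(\Lambda'B_k^i)^2$. By (4.4) and $V_{ii}^\circ\ge\mathbf I/2$,
$$h(\Lambda_i^\circ)\le\Delta_i\le h(\Lambda_i)-\tfrac12\|\Lambda_i-\Lambda_i^\circ\|^2.\tag{4.22}$$
Here $h(\Lambda_i)=1-(1-t_i)^2+2(s_i-t_i)$, and
$$2|s_i-t_i|\le Cn^{-1/2}\big(\sqrt M+\|\Lambda_i-\Lambda_i^\circ\|\big)\le1+\tfrac14\|\Lambda_i-\Lambda_i^\circ\|^2.$$
Thus $y_i:=2-\Delta_i\ge(1-t_i)^2+\frac14\|\Lambda_i-\Lambda_i^\circ\|^2$. Whatever the size of row $k$, we therefore have
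$$0\le y_i\le C(1+\xi_i^2),\qquad s_i^2+t_i^2\le C(1+y_i),\qquad\|\Lambda_i\|^2\le2W_i\le CM.\tag{4.23}$$

Now suppose that $\xi_i\le1$. From $V_{ii}(\Lambda_i-\Lambda_i^\circ)=A_k^i-t_i^\circ B_k^i$ we get
$$\|\Lambda_i-\Lambda_i^\circ\|+\|V_{ii}^{1/2}(\Lambda_i-\Lambda_i^\circ)\|\le C\xi_i/\sqrt M.\tag{4.24}$$
Together with (4.22), this gives
$$s_i=s_i^\circ+O(\xi_i^2/M),\qquad t_i=t_i^\circ+O(\xi_i^2/M),\qquad\Delta_i=2s_i^\circ+O(\xi_i^2).\tag{4.25}$$
If also $\xi_j\le1$, then
$$|Q_{ij}-Q_{ij}^\circ|+|R_{ij}-R_{ij}^\circ|\le C(\xi_i+\xi_j).\tag{4.26}$$
For $Q_{ij}$ this follows from (4.23) and (4.24). For $R_{ij}$, note that $R_{ij}-t_it_j$ is the inner product of $(\Lambda_i'B_l^i)_{l\ne k}$ and $(\Lambda_j'B_l^j)_{l\ne k}$. These vectors have norm $O(\sqrt M)$. By (4.24) they move by $O((\xi_i+\xi_j)/\sqrt M)$ when $\Lambda$ is replaced by $\Lambda^\circ$.

*Step 2: the effect on the averages.* Let $\xi$, $\Delta$, $y$ and $\bar s$ be the sums over $a\le p$ of $\xi_{[a]}$, $\Delta_{[a]}$, $y_{[a]}$ and $s_{[a]}^\circ$. Then $\Delta=2p-y$ and
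$$\langle f\rangle=\langle fe^{\beta\Delta}\rangle_\circ/\langle e^{\beta\Delta}\rangle_\circ.$$
Put $x=\langle\xi^2\rangle_\circ^{1/2}$ and $\mathfrak e=\langle\psi(\xi)+\xi^2/\ell\rangle_\circ$. Let $P_{ij}$ be any deterministic matrices with $\|P_{ij}\|\le C/n$. We claim that, for $a\le p$,
$$\langle\Phi s_{[1]}\rangle=\langle\Phi^\circ s^\circ_{[1]}\rangle_\circ+2\beta\big(\langle\Phi^\circ s_{[1]}^\circ\bar s\rangle_\circ-\langle\Phi^\circ s^\circ_{[1]}\rangle_\circ\langle\bar s\rangle_\circ\big)+O(\mathfrak e),\tag{4.27}$$
$$\langle\Phi t_{[1]}t_{[a]}\rangle=\langle\Phi^\circ t_{[1]}^\circ t_{[a]}^\circ\rangle_\circ+O(\mathfrak e),\tag{4.28}$$
$$\langle\Phi\,\Lambda_{[1]}'P_{[1a]}\Lambda_{[a]}\rangle=\langle\Phi^\circ(\Lambda_{[1]}^\circ)'P_{[1a]}\Lambda^\circ_{[a]}\rangle_\circ+O(xM/n).\tag{4.29}$$

First, for each choice of the indices,
$$\begin{aligned}
e^{\beta\Delta}&=1+2\beta\bar s+O(\xi^2),\\
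\Phi s_{[1]}e^{\beta\Delta}&=\Phi^\circ s^\circ_{[1]}(1+2\beta\bar s)+O(\psi(\xi)+\xi^2/\ell),\\
\Phi t_{[1]}t_{[a]}e^{\beta\Delta}&=\Phi^\circ t_{[1]}^\circ t_{[a]}^\circ+O(\psi(\xi)),\\
\Phi\,\Lambda_{[1]}'P_{[1a]}\Lambda_{[a]}e^{\beta\Delta}&=\Phi^\circ(\Lambda^\circ_{[1]})'P_{[1a]}\Lambda^\circ_{[a]}+O(\xi M/n).
\end{aligned}$$
For $\xi\le1$ these follow from (4.24), (4.25) and the bound $\Phi-\Phi^\circ=O(\xi/\ell)$, which comes from (4.26). For $\xi>1$, (4.23) bounds the first three left sides by $C(1+y)e^{-\beta y}\le C$, and their main terms are $O(\xi^2)$. Both terms in the fourth line are always $O(M/n)$.

Suppose that $x\le x_0$ for a sufficiently small constant $x_0$. Then
$$\langle e^{\beta\Delta}\rangle_\circ^{-1}=1-2\beta\langle\bar s\rangle_\circ+O(x^2).$$
Multiplying out proves (4.27)–(4.29), since $x^3\le C\mathfrak e$ by (4.19).

Suppose instead that $x>x_0$. The denominator may now be arbitrarily small, because row $k$ may destroy the leading statistics. However, reweighting by the decreasing function $e^{-\beta y}$ cannot increase the mean of $y$. Hence, by (4.23),
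$$\langle|s_{[1]}|+|t_{[1]}t_{[a]}|\rangle\le C(1+\langle y\rangle)\le C(1+\langle y\rangle_\circ)\le Cx^2\le C\mathfrak e.$$
The main terms in (4.27) and (4.28) are also $O(x^2)$, and both averages in (4.29) are $O(M/n)$. This proves the claim.

*Step 3: summation over the rows.* By (4.20), $\mathsf E_k\mathfrak e=o(M/n)$ and $\mathsf E_kx=o(1)$, with deterministic $o(\cdot)$ factors that are uniform in $k$.

Apply $\mathsf E_k$ to (4.27). The first term on the right has mean zero. For the others, note that
$$\langle\Phi^\circ s^\circ_{[1]}\rangle_\circ\langle\bar s\rangle_\circ=p\langle\Phi^\circ s^\circ_{[1]}s^\circ_{[p+1]}\rangle_\circ,\qquad \mathsf E_ks_i^\circ s_j^\circ=(\Lambda_i^\circ)'P^k_{ij}\Lambda_j^\circ,$$
where $P^k_{ij}=\mathsf EA_k^i(A_k^j)'$. Put $q^k_{ij}=\Lambda_i'P^k_{ij}\Lambda_j$. Using (4.29) with $p+1$ indices, we obtain on $\mathcal E_k$
$$\mathsf E_k\langle\Phi s_{[1]}\rangle=2\beta\,\mathsf E_k\Big\langle\Phi\Big(\sum_{a\le p}q^k_{[1a]}-pq^k_{[1,p+1]}\Big)\Big\rangle+o(M/n).$$

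Integrate over $\mathcal E_k$. By (4.10) the error becomes $o(\ell/n)$. The integrands are $O(L)$ on $\mathcal E_k$, because $t_i^2\le W_i\le CL$. We may therefore replace $\mathcal E_k$ by $\mathcal G$ at a cost $O(Le^{-cL})=o(1/n)$. Summing over $k$ gives (4.12), since
$$\sum_k\Lambda_i'A_k^i=W_i-\Lambda_i'\delta_i,\qquad\sum_kq^k_{ij}=Q_{ij}.$$

The same argument applied to (4.28), with $P_{ij}=\mathsf EB_k^i(B_k^j)'$, gives
$$\mathsf E_{\mathcal G}\big\langle\Phi\,(R_{[1a]}-Q_{[1a]}-c_{[1]}'c_{[a]})\big\rangle=o(\ell).$$
The term $c_{[1]}'c_{[a]}$ is negligible by (4.11). Put $v=(R_{[1a]}-Q_{[1a]})/\ell$ and choose $\Phi=(v\wedge1)\vee(-1)$. Then $\mathsf E_{\mathcal G}\langle\min(v^2,|v|)\rangle\to0$, which implies (4.13). $\square$

### 4.4. Proof of Theorem 2.2

(i) Choose $\varepsilon>0$ with $1+\kappa<(1-\varepsilon)(2-\varepsilon)/(1+r)$. By Lemma 4.2 and (4.14), we can fix $b>1$ so large that, with $\beta_n$ chosen as in Step 2 of Section 4.2, $W_{[1]}>(2-\varepsilon)\ell$ with probability tending to one.

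Fix $\eta>0$. By (4.7), (C3) and a union bound, with probability tending to one no pair $i\ne j$ has both $\|\Gamma_{ij}\|>\eta$ and $W_i\wedge W_j>(2-\varepsilon)\ell$. Since $|Q_{ij}|\le\|\Gamma_{ij}\|(Q_{ii}Q_{jj})^{1/2}$ and $\eta$ is arbitrary, (4.16) gives
$$\hat\rho_{[12]}-I\{\sigma_1=\sigma_2\}\to0\quad\text{in probability}.$$

We now use the known passage from such identities to Poisson–Dirichlet weights, due to Talagrand; see Panchenko (2013, Chapter 2). Pass to a subsequence along which $\beta_n\to\beta$, and put $\vartheta=1/(2\beta)\in(0,1)$. Let $\Pi_p$ be the partition of $\{1,\dots,p\}$ generated by equalities among $\sigma_1,\dots,\sigma_p$. Take $\Xi=I\{\Pi_p=\mathcal P\}$ in (4.17), where the class of $1$ in $\mathcal P$ has $k$ elements. This gives
$$\mathsf P(\Pi_p=\mathcal P,\ \sigma_{p+1}=\sigma_1)=\frac{k-\vartheta}p\,\mathsf P(\Pi_p=\mathcal P)+o(1).$$
By exchangeability the same rule holds for every class. By induction on $p$, the partitions converge to the Chinese restaurant process with parameters $(\vartheta,0)$.

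We need three standard facts.

- The ranked class frequencies of this process have the Poisson–Dirichlet law $\mathrm{PD}(\vartheta,0)$ [Pitman (2006, Chapter 3)].
- Convergence in law of exchangeable partitions of $\mathbb N$ implies finite-dimensional convergence of their ranked frequencies [Bertoin (2006, Proposition 2.9)].
- Under $\mathrm{PD}(\vartheta,0)$, the ratios of the $(l+1)$st to the $l$th frequency are independent, with distribution functions $x^{l\vartheta}$ on $[0,1]$ [Pitman and Yor (1997, Proposition 8)].

Our ranked frequencies are the ordered $\pi_i$, and their ratios are $\exp\{-\beta_n(W_{(l)}-W_{(l+1)})\}$. The spacings therefore converge to independent exponential variables with rates $l\vartheta\beta=l/2$. This limit does not depend on the subsequence, which proves (i).

(ii) Fix a large integer $k$ and retain each index independently with probability $q=k/K$. Choose $\eta_n\to0$ such that at most $m^{1+\kappa}$ pairs have $\|\Gamma_{ij}\|>\eta_n$. The expected number of these pairs that are retained is at most $q^2m^{1+\kappa}\le(qm)^{1+\kappa}$. By Markov's inequality, with probability tending to one the retained family obeys the bound in (C3) at level $\eta_n$, with a slightly larger $\kappa$. As in Section 4.1, part (i) applies to its order statistics $W^*_{(l)}$.

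The position of the $l$th retained index in the full ranking is a sum of $l$ independent geometric variables. It has mean $lK/k$ and variance at most $lK^2/k^2$. Fix a small $\varepsilon>0$. By Chebyshev's inequality, with probability at least $1-C/(\varepsilon^2k)-o(1)$,
$$W^*_{(\lceil(1+\varepsilon)k\rceil)}-W^*_{(\lfloor(1-\varepsilon)ak\rfloor)}\le W_{(K)}-W_{(\lceil aK\rceil)}\le W^*_{(\lfloor(1-\varepsilon)k\rfloor)}-W^*_{(\lceil(1+\varepsilon)ak\rceil)}.$$
By (i), each bound converges in law to a sum $\sum2E_l/l$ over the corresponding range of $l$, where the $E_l$ are independent standard exponential variables. As $k\to\infty$, these sums tend in probability to $2\log\{a(1\mp\varepsilon)/(1\pm\varepsilon)\}$. Letting $\varepsilon\to0$ proves (ii). $\square$

### 4.5. Proof of Proposition 2.1

(i) For i.i.d. standard normal $\zeta_k$, let $V=\sum_{k\le\nu}\zeta_k^2$ and $S_\nu=V^{-1/2}\sum_{k\le\nu}\zeta_k$. The density of $S_\nu^2$ on $(0,\nu)$ is $C_\nu x^{-1/2}(1-x/\nu)^{(\nu-3)/2}$, where $C_\nu\to(2\pi)^{-1/2}$. Define $t$ by $m\,\mathsf P(S_n^2>t)=1$. The density formula gives $t\sim2\ell$ and
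$$m\,\mathsf P(S_\nu^2>t+v)=e^{-v/2}+o(1),\tag{4.30}$$
uniformly for bounded $v$ and bounded $n-\nu$.

Fix $\lambda>0$. With probability $1-\lambda/n$, let a row have i.i.d. $N(0,1)$ entries. Otherwise call the row exceptional, and let its entries be independent random signs times $\sqrt{n/t}$. The entries are symmetric and uncorrelated. Their variance is at least one, and their third absolute moment is at most $2+\lambda\sqrt n\,t^{-3/2}$.

Condition on the types of the rows, and suppose that a fixed number $N$ of them are exceptional. The columns are then i.i.d. Let $E$ be the sum of the $N$ signs in the first column, and take $\nu=n-N$. The squared self-normalized sum of that column is
$$\bar S^2=\frac{\big(S_\nu+E\sqrt{n/(tV)}\big)^2}{1+Nn/(tV)},\qquad\text{and}\qquad T_1^2=\frac{\bar S^2}{1-\bar S^2/n}.$$
Since $\ell=o(n)$, we have $V/n=1+o(1)$ outside an event of probability $o(1/m)$. Put $t^*=t/(1-t/n)$. Outside that event, $T_1^2>t^*+y$ is equivalent to
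$$S_\nu^2>t+y+N-2E\operatorname{sgn}(S_\nu)+o(1).$$
By (4.30),
$$m\,\mathsf P(T_1^2>t^*+y\mid N)\to e^{-y/2}\theta^N,\qquad\theta=e^{-1/2}\cosh1<1.$$
Consequently,
$$T_{(1)}^2-t^*\ \xrightarrow{d}\ \xi+2N_\lambda\log\theta,$$
where $\mathsf P(\xi\le y)=\exp(-e^{-y/2})$ and $N_\lambda$ is an independent Poisson variable with mean $\lambda$. The limit law is continuous, so the distribution functions converge uniformly. As $\lambda\to\infty$, the largest mass it gives to an interval of fixed length tends to zero.

Next put $y_\lambda=-2\lambda(1-\theta)-1$. By Fatou's lemma,
$$\liminf_nm\,\mathsf P(T_1^2>t^*+y_\lambda)\ge e^{-y_\lambda/2}\,\mathsf E\theta^{N_\lambda}=e^{1/2}.$$
Thus, for large $n$, $m\,\mathsf P(T_1^2>y_n)\le1$ forces $y_n>t^*+y_\lambda$. Since $\log\theta<\theta-1$, we have $\mathsf P(\xi+2N_\lambda\log\theta>y_\lambda)\to0$ as $\lambda\to\infty$.

Both assertions now follow by letting $\lambda=\lambda_n\to\infty$ sufficiently slowly. We may also require $\lambda_n\le t^{3/2}/\sqrt n$, because this bound tends to infinity. The third moments then stay bounded.

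(ii) The density of $T_1^2$ is proportional to $x^{-1/2}(1+x/n)^{-n/2}$. Its upper $1/m$ quantile $t$ satisfies $1+t/n\to e^{2c}$, and
$$m\,\mathsf P(T_1^2>t+y)\to\exp(-ye^{-2c}/2).$$
By independence, the points $T_i^2-t$ converge to the Poisson process with this tail intensity. Its top spacing has the law of $e^{2c}\chi^2(2)$.

The normalized residual vectors of the columns are independent, uniform on a sphere, and independent of all the $T_i^2$. Hence the $\hat\rho_{ij}$ among any fixed number $K$ of leading indices tend to zero in probability. Every other index contributes a ratio of at least $(T^2_{(1)}-T^2_{(K)})/2$ to the minimum in (1.2). This bound tends to infinity in probability as $n\to\infty$ and then $K\to\infty$. So $G=T_{(1)}^2-T_{(2)}^2+o_{\mathsf P}(1)$. $\square$

### 4.6. Proofs of Theorems 3.1 and 3.2

By (4.6), $\sum_{i\in\mathcal H_0}\mathsf P(W_i>(2+\epsilon)\ell)\to0$. Theorem 3.1 thus follows from (2.1) with $u=2\log(K/\alpha)$.

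Theorem 3.2(i) follows from (4.8), applied to a block that maximizes $\|\delta_i\|$. Formula (3.1) follows from (4.1) and (4.2) with $u=2\log(1/\alpha)$ and $A=2+\epsilon$.

It remains to prove the inclusion in Theorem 3.2(ii). Put $u=2\log(K/\alpha)$. If some $i\in\mathcal T_K\cap\mathcal H_1$ is not rejected, then $W_i\le(2+\epsilon)\ell$ and $\varrho_i<K\le N_i(u)$. So $N_i(u)$ counts some index $j$ ranked behind $i$.

Retain each index independently with probability $1/2$. With conditional probability at least $2^{-K-1}$, both $i$ and $j$ are retained and all indices ahead of $i$ are discarded. Unless fewer than $m/4$ indices are retained, the event in (4.2), with $A=3+\epsilon$, then occurs for the retained family. Both possibilities have probability tending to zero. Since $K$ is fixed, $\mathsf P(\mathcal T_K\cap\mathcal H_1\not\subset\mathcal R_K)\to0$. $\square$

## References

Bertoin, J. (2006). *Random Fragmentation and Coagulation Processes*. Cambridge Univ. Press.

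Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

*Edgeworth expansions for high-dimensional maxima: higher-order inference from pooled moments*. Preprint, arXiv:2612.50355.

Fan, J., Hall, P. and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? *J. Amer. Statist. Assoc.* **102** 1282–1288.

Ghirlanda, S. and Guerra, F. (1998). General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. *J. Phys. A* **31** 9149–9155.

Hall, P. and Wang, Q. (2010). Strong approximations of level exceedences related to multiple hypothesis testing. *Bernoulli* **16** 418–434.

Jing, B.-Y., Liu, Y., Wang, S. and Zhou, W. (2026). A geometric proof of multivariate self-normalized moderate deviations via ridge regularization. arXiv:2611.05822.

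Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.* **31** 2167–2215.

Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Sharp moderate deviations and uniform Berry–Esseen bounds for Hotelling's $T^2$-statistic via Stein's method. arXiv:2611.08074.

Liu, W. and Shao, Q.-M. (2013). A Cramér moderate deviation theorem for Hotelling's $T^2$-statistic with applications to global tests. *Ann. Statist.* **41** 296–322.

Liu, W. and Shao, Q.-M. (2014). Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control. *Ann. Statist.* **42** 2003–2025.

Lockhart, R., Taylor, J., Tibshirani, R. J. and Tibshirani, R. (2014). A significance test for the lasso. *Ann. Statist.* **42** 413–468.

Panchenko, D. (2013). *The Sherrington–Kirkpatrick Model*. Springer.

Pitman, J. (2006). *Combinatorial Stochastic Processes*. Lecture Notes in Math. **1875**. Springer.

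Pitman, J. and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* **25** 855–900.

Reid, S., Taylor, J. and Tibshirani, R. (2017). Post-selection point and interval estimation of signal sizes in Gaussian samples. *Canad. J. Statist.* **45** 128–148.

Su, Z.-Y. and Zhao, Y.-K. (2026). Sharp high-dimensional self-normalized central limit theorems. arXiv:2611.31060.

Taylor, J. E., Loftus, J. R. and Tibshirani, R. J. (2016). Inference in adaptive regression via the Kac–Rice formula. *Ann. Statist.* **44** 743–770.

Tian, X. and Taylor, J. (2017). Asymptotics of selective inference. *Scand. J. Stat.* **44** 480–499.

Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *J. Amer. Statist. Assoc.* **73** 812–815.

Wu, W., Guo, X. and Zhou, W.-X. (2026). Cramér-type Gaussian and bootstrap approximations for maxima of self-normalized sums. arXiv:2612.20356.
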